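\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\def\R{\mathbb{R}}
\def\K{\mathbf{K}}
\def\M{\mathbf{M}}
\def\s{\mathbb{S}}
\def\cR{\mathcal{R}}
\def\cL{\mathcal{L}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The truncated K-moment problem at the boundary:\\ exact growth of the entropy barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blekherman and Lasserre described the interior of the truncated $\K$-moment cone through the finiteness of a Legendre-Fenchel transform $f^*$. We determine the exact rate at which $f^*$ blows up when $\K$ is a semi-algebraic closure of an open set, bounded or not. For every sequence $y\neq0$ and every interior sequence $z$, the ratio $f^*(y+tz)/\log(1/t)$ has a limit $\kappa(y)$ as $t\downarrow0$. With a suitable reference measure, this limit vanishes exactly on the interior of the cone and is finite exactly on the cone, which need not be closed. It equals the infimum, over the representing measures of $y$, of the integral of a real log canonical threshold. For the original function of Blekherman and Lasserre we also obtain the optimal error term, the exact order of the maximizing polynomials, and a selection principle for the maximum entropy measures. The exact rate of entropic regularization of generalized moment problems follows.

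{\bf Subject class:} 44A60 14P10 90C25 94A17
\end{abstract}

\section{Introduction}

Let $\K\subseteq\R^n$ be closed. A finite real sequence $y=(y_\alpha)_{|\alpha|\leq 2d}$ has a \emph{representing measure} on $\K$ if
\[y_\alpha=\int_\K x^\alpha\,d\nu(x),\qquad |\alpha|\leq 2d,\]
for some positive Borel measure $\nu$. The truncated $\K$-moment problem asks for a description of the convex cone $\cR_{2d}(\K)$ formed by these sequences. We identify $y$ with a linear functional on the space $\R[x]_{2d}$ of polynomials of degree at most $2d$.

{\bf Background:} Suppose that $\K$ is the closure of an open set, and put
\[f(p)=\int e^{p}\,d\mu,\qquad f^*(y)=\sup_{p\in\R[x]_{2d}}\{y(p)-f(p)\}.\]
Here $\mu$ has a positive density on $\K$. If $\K$ is unbounded, one first homogenizes and then integrates over a subset of the sphere. Blekherman and Lasserre \cite{BL} proved that $y\neq0$ is interior to $\cR_{2d}(\K)$ if and only if $f^*(y)<\infty$, and that $y$ is then represented by some $e^{p}\mu$. Closely related results belong to the theory of exponential families \cite{BN,CM}. Ambrozie \cite{Amb} treated unbounded sets with rapidly decaying weights and characterized the sequences having a representing density. Recent uses of maximum entropy in moment problems include \cite{HMS,Las}.

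The criterion of \cite{BL} gives the same answer, $+\infty$, at all nonzero boundary points, although for unbounded $\K$ only some of them have a representing measure. The known descriptions of the whole cone are of another kind. They use positive extensions, as in Curto and Fialkow \cite{CF}, or the iteration that defines the core variety \cite{BF,DS}.

The criterion also says nothing about the rate of blow-up. Leake and Vishnoi \cite{LV} bounded the maximizing $p$ by a polynomial in the inverse distance from $y$ to the boundary. For moments of order one on a convex body, the entropy barrier is self-concordant \cite{BE,Che}, and so grows logarithmically. Mat\'u\v{s} \cite{Mat} found exact asymptotics along segments that end on the boundary when $\mu$ has finite support, in which case $f^*$ stays bounded. Finally, for one \emph{fixed} polynomial $q\geq0$, the decay of $\int e^{-q/t}d\mu$ is governed by the real log canonical threshold of $q$ \cite{Ati,Wat}. This does not determine the growth of $f^*$, because the maximizing polynomial is unknown and diverges at different speeds in different directions.

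{\bf Contribution:} Assume in addition that $\K$ is semi-algebraic; this covers $\R^n$ and $\R^n_+$. If $\K$ is compact, let $\mu$ have a positive $C^1$ density. If $\K$ is unbounded, give $\mu$ the density $e^{-1/x_0^2}$, where $x_0$ is the homogenizing variable. We prove that for \emph{every} $y\neq0$ and every interior point $z$,
\begin{equation}\label{intro}
\lim_{t\downarrow0}\frac{f^*(y+tz)}{\log(1/t)}\;=\;\kappa(y)\;:=\;\inf\Big\{\int\lambda_y\,d\nu\;:\;\nu\mbox{ represents }y\Big\}.
\end{equation}
In the unbounded case $\nu$ is transferred to the sphere, and the infimum of the empty set is $+\infty$. For interior $y$ we have $\lambda_y=0$. For a boundary point of the cone, $\lambda_y$ is the local threshold of a function $\varphi_y$ that vanishes on the core variety of $y$, and it takes finitely many positive rational values. Hence
\[y\in\inte\cR_{2d}(\K)\iff\kappa(y)=0,\qquad y\in\cR_{2d}(\K)\iff\kappa(y)<\infty .\]
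Thus one Legendre-Fenchel transform characterizes the entire cone.

For the function used in \cite{BL}, that is, for compact $\K$ or without the factor $e^{-1/x_0^2}$, formula (\ref{intro}) holds for the closed cone, and we prove more at every nonzero boundary point.
\begin{itemize}
\item We have $f^*(y+tz)=\kappa(y)\log(1/t)+O(\log\log(1/t))$, and this error term cannot be improved in general.
\item The leading term can be differentiated: the maximizer $p_t$ satisfies $t\,z(p_t)\to-\kappa(y)$, and its norm has exact order $1/t$.
\item Every cluster point of the measures $e^{p_t}\mu$ attains the infimum in (\ref{intro}).
\end{itemize}
Our hypotheses on $\K$ and $\mu$ are stronger than those of \cite{BL}. Some restriction is needed, since the limit (\ref{intro}) may fail to exist for the closure of an arbitrary open set (Example \ref{wild}).

The main step is to show that, seen from $y+tz$, the cone has widths $t^{a_j}$ in a basis that does not depend on $t$. The exponents $a_j$ are akin to the H\"older exponents of Sturm \cite{Stu} and to the Lyapunov exponents of Crampon \cite{Cra}. We also borrow two devices. Lower bounds for the measure of small balls are used as in \cite{LV}, and one extra, faster growing function keeps mass from escaping to infinity, as in \cite{Amb,CF}.

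\section{Notation, definitions and the abstract theorems}\label{prelim}

Let $X$ be $\R^n$ or $\s^n$, with its volume measure $\sigma$. Let $\M\subseteq X$ be a nonempty compact semi-algebraic set that is the closure of its interior, and let $B(x,r)$ denote balls in $\M$. Let $V$ be a space of polynomial functions on $X$, of finite dimension $N$, with $1\in V$. Fix a polynomial function $w\neq0$ on $X$ with $w\geq0$ on $\M$, and a positive $C^1$ function $\rho$ defined near $\M$. Put
\[\M^\circ=\{x\in\M:w(x)>0\},\qquad W=1/w,\qquad d\mu=\rho\,e^{-W}d\sigma\ \mbox{ on }\M .\]
The set $\M^\circ$ is dense in $\M$, and $W$ is bounded below by a positive constant. The reader may first think of $w=1$.

A \emph{measure} will be a finite positive Borel measure $\nu$ on $\M^\circ$. It \emph{represents} the functional $\cL(\nu)\in V^*$ given by $p\mapsto\int p\,d\nu$. We write $\cL(x)=\cL(\delta_x)$, and we let $\cR$ be the convex cone of all $\cL(\nu)$. Define
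\[f(p)=\int e^p\,d\mu,\quad f^*(y)=\sup_{p\in V}\{y(p)-f(p)\},\quad \Ent(\gamma\mu)=\int(\gamma\log\gamma-\gamma)\,d\mu .\]
We use the following known facts.

\emph{Duality.} Since $\mu$ has support $\M$, for $y\in\inte\cR$ the supremum is attained at a unique $p_y$, and $e^{p_y}\mu$ represents $y$ \cite{BN,BL}. Hence $f^*(y)=\Ent(e^{p_y}\mu)=y(p_y)-y(1)$. If $\psi$ is bounded or nonnegative, Young's inequality gives
\begin{equation}\label{young}
\int\psi\,d\nu\leq\Ent(\nu)+\int e^\psi d\mu .
\end{equation}
In particular $-\mu(\M)\leq f^*(\cL(\nu))\leq\Ent(\nu)$. So if $\mu_A$ is the restriction of $\mu$ to $A$, normalized to have mass one, then $f^*(\cL(\mu_A))\leq\log(1/\mu(A))$. Adding constants to $p$ and using convexity, we also get
\begin{equation}\label{subadd}
f^*(sy)=sf^*(y)+y(1)s\log s,\qquad f^*\Big(\sum_{i=1}^k y_i\Big)\leq\sum_{i=1}^k\big(f^*(y_i)+y_i(1)\log k\big).
\end{equation}

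\emph{Atoms and compactness.} Given a measure concentrated on a Borel set and $k$ integrable functions, there is a measure with at most $k$ atoms, all in that set, which gives them the same integrals (Richter's theorem \cite{Ric,BT}). The measures with $\int W d\nu\leq m$ form a weakly compact set of measures on $\M$, since $W$ is lower semicontinuous, bounded away from $0$, and infinite off $\M^\circ$.

\emph{Semi-algebraic functions} \cite{BCR}. Suprema and infima over semi-algebraic families are semi-algebraic, and such families admit semi-algebraic selections. A semi-algebraic function of small $t>0$ is a convergent Puiseux series.

\emph{Charts.} We use Hironaka's theorem in the following form, derived from its usual statement in Section \ref{proofs}. Given finitely many nonzero polynomial functions on $X$, there are finitely many analytic maps $\pi:I=[0,1]^n\to\M$ whose images cover $\M$, and under which each given polynomial becomes a monomial times a nowhere vanishing analytic function. Each $\pi$ comes with a vector $b$ of positive integers and a $C^1$ function $\chi\geq0$ on $I$ that vanishes on the faces $u_i=1$. Writing $u^{b-1}=\prod_i u_i^{b_i-1}$, we have for all Borel $F\geq0$
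\begin{equation}\label{charts}
\int_\M F\rho\,d\sigma=\sum_\pi\int_I(F\circ\pi)\,\chi\,u^{b-1}du,\qquad\int_I(F\circ\pi)\,u^{b-1}du\leq C\int_\M F\,d\sigma .
\end{equation}

Fix $z\in\inte\cR$ and put $\nu_z=e^{p_z}\mu$. The map $h\mapsto\cL(h\mu)$ is an isomorphism from $V$ to $V^*$. So $z$ has a neighborhood $U$ whose points are represented by uniformly bounded nonnegative densities $e^{p_z}+h$. Throughout, $t>0$ is small and
\[y_t=y+tz,\qquad\ell=\log(1/t).\]
The letters $c,C$ denote positive constants that do not depend on $t$. The lemmas of this section are proved in Section \ref{proofs}. The first is a rough upper bound.

\begin{lemma}\label{rough}
For each $m_0$ there is $C$ such that $f^*(\cL(\nu)+tz)\leq C(1+m\ell)$ for every measure $\nu$ with $m:=\int W d\nu\leq m_0$.
\end{lemma}

Now let $y\neq0$ belong to $\cR\cap\partial\cR$. Choose a finitely atomic representing measure $\nu_y$, and a number $B_0$ strictly larger than $\int Wd\nu_y$ and $\int Wd\nu_z$. Call $\nu$ \emph{$t$-admissible} if it represents $y_t$ and $\int Wd\nu\leq B_0(1+t)$. For $h\in V$ put
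\[\|h\|_t=\sup\Big\{\int|h|\,d\nu:\nu\mbox{ is $t$-admissible}\Big\}.\]
Adding multiples of $\nu_z$ shows that this norm is nondecreasing in $t$ and at least $t\int|h|\,d\nu_z$. By Richter's theorem it is semi-algebraic in $(t,h)$. Therefore, for $h\neq0$, it is asymptotic to a positive multiple of $t^{a(h)}$, where $a(h)\in[0,1]$ is rational.

The subspaces $\{h:\|h\|_t=O(t^a)\}$ form a flag, and $a(1)=0$. Choose a basis $q_1=1,q_2,\ldots,q_N$ of $V$ that contains a basis of each of these subspaces. Put
\[a_j=a(q_j),\qquad J=\{j:a_j>0\},\qquad |v|_t=\max_j\,t^{-a_j}|v(q_j)|\quad(v\in V^*).\]

\begin{lemma}\label{shape}
{\rm(i)} If $\nu$ represents $y_t$, then $\int|q_j|\,d\nu\leq Ct^{a_j}\int Wd\nu$. The exponents $a(h)$ depend neither on $B_0$ nor on $z$.

{\rm(ii)} There is $c_0>0$ such that, whenever $|v|_t\leq c_0$, the functional $y_t+v$ has a representing measure with $\int Wd\nu\leq4B_0$.
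\end{lemma}

As $y$ is not interior, (ii) shows that $J\neq\emptyset$. Let $a_*=\min_{j\in J}a_j$, and define
\[\varphi=\varphi_y=\sum_{j\in J}|q_j|^{1/a_j},\qquad Z=\{x\in\M^\circ:\varphi(x)=0\}.\]
We have $|h|\leq C\varphi^{a(h)}$ on $\M$ for each $h\neq0$. So a different basis changes $\varphi$ only by a factor bounded above and below. For $x\in Z$ let
\[\lambda(x)=\lambda_y(x)=\sup\{s\geq0:\varphi^{-s}\mbox{ is $\sigma$-integrable on some }B(x,r)\}\]
be the real log canonical threshold of $\varphi$ on $\M$ at $x$.

\begin{lemma}\label{volume}
{\rm(i)} The function $\lambda$ is lower semicontinuous on $Z$. It takes finitely many values, all positive and rational.

{\rm(ii)} For each $x\in Z$ there are $c,C$ such that $\mu(B(x,r)\cap\{\varphi\leq\tau\})\geq c\,r^C\tau^{\lambda(x)}$ for $r\leq c$ and $\tau\leq r^C$.

{\rm(iii)} If $g$ is Lipschitz on $\M$ and $g\leq\lambda$ on $Z$, then $\int_{\{\varphi\leq\tau\}}\tau^{-g}\,d\mu\leq C\log^n(1/\tau)$ for small $\tau>0$.
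\end{lemma}

\begin{lemma}\label{core}
Every representing measure of $y$ is concentrated on $Z$, and every point of $Z$ is an atom of a finitely atomic one. Moreover, if
\begin{equation}\label{kappa}
\kappa(y):=\inf\Big\{\int\lambda_y\,d\nu:\cL(\nu)=y\Big\},
\end{equation}
then there is $g\in V$ with $g\leq\lambda$ on $Z$ and $y(g)=\kappa(y)$.
\end{lemma}

So $Z$ is the core variety of \cite{BF,DS}, and $0<\kappa(y)<\infty$. We set $\kappa=0$ on $\inte\cR$ and $\kappa=+\infty$ outside $\cR$. For $y\in\overline\cR$ the point $y_t$ is interior, and we write $p_t=p_{y_t}$ and $\nu_t=e^{p_t}\mu$.

\begin{thm}\label{main}
For every $y\in V^*\setminus\{0\}$ and every $z\in\inte\cR$,
\[\lim_{t\downarrow0}\frac{f^*(y+tz)}{\log(1/t)}=\kappa(y).\]
If $y\in\cR\cap\partial\cR$ and the infimum (\ref{kappa}) is attained, then $f^*(y_t)=\kappa(y)\ell+O(\log\ell)$. The infimum is always attained when $w>0$ on $\M$. If $y\in\overline\cR\setminus\cR$, then $ct^{-c}\leq f^*(y_t)<\infty$.
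\end{thm}

\begin{proof}
If $y$ is interior, $f^*$ is continuous at $y$ and the limit is $0$. If $y\notin\overline\cR$, some $q\in V$ with $q\geq0$ on $\M$ has $y_t(q)<0$ for small $t$. Taking $p=-sq$ with $s\to\infty$ gives $f^*(y_t)=\infty$.

For $y\in\overline\cR$, inequality (\ref{young}) with $\psi=W/2$ gives
\begin{equation}\label{Wbound}
\int W d\nu_t\leq2f^*(y_t)+C.
\end{equation}
If $y\notin\cR$, then $\inf\{\int Wd\nu:\cL(\nu)=y_t\}$ tends to infinity by compactness. It is semi-algebraic in $t$ by Richter's theorem, hence at least $ct^{-c}$. This settles all cases except $y\in\cR\cap\partial\cR$, which we now assume.

\emph{Upper bound.} Let $\nu$ represent $y$, and put $s=t\ell/2\geq t$. We claim that
\begin{equation}\label{upper}
f^*(y_t+v)\leq\ell\int\lambda\,d\nu+C\log\ell\qquad\mbox{whenever }|v|_s\leq\frac{c_0}{2\ell},
\end{equation}
where $C$ may depend on $\nu$. By Richter's theorem we may assume $\nu=\sum m_i\delta_{x_i}$ with $x_i\in Z$. Put
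\[A_i=B(x_i,\ell^{-2})\cap\{\varphi\leq t\ell^{-2/a_*}\},\qquad\nu'=\sum m_i\mu_{A_i}.\]
Lemma \ref{volume}(ii) gives $\log(1/\mu(A_i))\leq\lambda(x_i)\ell+C\log\ell$. On $A_i$ we have $|q_j|\leq t^{a_j}\ell^{-2}$ for $j\in J$, and $|q_j-q_j(x_i)|\leq C\ell^{-2}$ for $j\notin J$. Hence $v_1=\cL(\nu')-y$ satisfies $|v_1|_s\leq|v_1|_t\leq C\ell^{-2}$. Now
\[y_t+v=\Big(1-\frac1\ell\Big)\cL(\nu')+\Big[\frac1\ell(y_s+v_2)+\frac t2z\Big],\qquad v_2=\ell v-(\ell-1)v_1,\]
and $|v_2|_s\leq c_0$. By Lemma \ref{shape}(ii), $(y_s+v_2)/\ell$ has a representing measure under which $W$ has integral at most $4B_0/\ell$. By Lemma \ref{rough}, the value of $f^*$ at the bracket is at most $C$. So (\ref{subadd}) yields (\ref{upper}).

\emph{Lower bound.} Put $\hat q_j=t^{-a_j}q_j$ and $Q=(\sum_{j\in J}\hat q_j^2)^{1/2}$. Lemma \ref{rough}, (\ref{Wbound}) and Lemma \ref{shape}(i) give $\int Q\,d\nu_t\leq C\ell$.

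Let $g$ be Lipschitz with $g\leq\lambda$ on $Z$, and let $G=1+\max_\M|g|$. Where $Q\geq G\ell^2$ we have $\ell g-Q/\ell\leq0$. Elsewhere $\varphi\leq\tau:=Nt(G\ell^2)^{1/a_*}$, and $e^{\ell g}=(\tau/t)^g\tau^{-g}\leq\ell^C\tau^{-g}$. By Lemma \ref{volume}(iii), $\int e^{\ell g-Q/\ell}d\mu\leq\ell^A$ for some constant $A$. Applying (\ref{young}) to $\nu_t$ and $\psi=\ell g-Q/\ell-A\log\ell$, we obtain
\begin{equation}\label{lower}
f^*(y_t)\geq\ell\int g\,d\nu_t-C\log\ell .
\end{equation}
For the function $g$ of Lemma \ref{core} we have $\int g\,d\nu_t=\kappa(y)+O(t)$. Together with (\ref{upper}) for $v=0$, this proves the limit and the error term.

Finally, if $w>0$ on $\M$, the representing measures of $y$ form a weakly compact set of measures on the compact set $Z$. As $\lambda$ is lower semicontinuous, the infimum is attained.
\end{proof}

The derivative of $f^*(y_t)$ in $t$ is $z(p_t)$. Because the error term above is unbounded, convexity alone does not give the asymptotics of this derivative. We obtain them from an integration by parts, in the spirit of the equipartition theorem of statistical mechanics, and from an approximate scale invariance of the cone.

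\begin{lemma}\label{scale}
Let $0\neq y\in\cR\cap\partial\cR$ and $A>0$. There is $\epsilon>0$ with the following property. For $\theta\in[\frac12,2]$ and $v\in\cR$ with $|v|_t\leq A$, there is $v'\in\cR$ with $v'(\hat q_j)=\theta^{a_j}v(\hat q_j)+O(t^\epsilon)$ for all $j$, uniformly in $\theta$ and $v$.
\end{lemma}

\begin{thm}\label{mult}
Let $w>0$ on $\M$, so that $\cR$ is closed, and let $0\neq y\in\partial\cR$. Then, as $t\downarrow0$,
\[t\,z(p_t)\to-\kappa(y),\qquad c/t\leq\max_\M|p_t|\leq C/t,\]
and every weak cluster point of $\nu_t$ attains the infimum (\ref{kappa}).
\end{thm}

\begin{proof}
Write $\kappa=\kappa(y)$. A cluster point $\nu$ represents $y$. By (\ref{lower}) and Theorem \ref{main}, $\int g\,d\nu\leq\kappa$ for every Lipschitz $g$ with $g\leq\lambda$ on $Z$. The functions $\min_{x'\in Z}(\lambda(x')+k|x-x'|)$ increase to $\lambda$ on $Z$ as $k\to\infty$, so $\int\lambda\,d\nu\leq\kappa$. This proves the last assertion.

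\emph{Step 1: bounds on $p=p_t$.} Write $p=\sum\beta_j\hat q_j$. For every $v\in V^*$ we have $v(p)\leq f^*(y_t+v)-f^*(y_t)$. By (\ref{upper}) for an optimal $\nu$, the right side is at most $C\log\ell$ when $|v|_s\leq c_0/(2\ell)$. By Lemma \ref{rough}, it is at most $C\ell$ when $v=\cL(x)$ with $x\in\M$. Hence
\begin{equation}\label{beta}
|\beta_j|\leq C\ell^{1-a_j}\log\ell,\qquad p\leq C\ell\ \mbox{ on }\M .
\end{equation}
Put $\dot p=\sum a_j\beta_j\hat q_j$. Then $y(\dot p)=0$, and $tz(p-\dot p)=\sum(1-a_j)\beta_jt^{1-a_j}z(q_j)\to0$. So the first assertion amounts to
\begin{equation}\label{goal}
\int\dot p\,d\nu_t\to-\kappa .
\end{equation}
The second follows from the first, since $C\ell-p\geq0$ on $\M$ and $z(q)$ is comparable to $\max_\M q$ for nonnegative $q\in V$.

Let $T=\ell^6$ and $\eta=\eta_0(Q^2/T^2)$, where $\eta_0$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$, and vanishes on $[4,\infty)$. As $W$ is bounded, Lemma \ref{shape}(i) gives $\int Q\,d\nu_t\leq C$. Thus $\nu_t(Q\geq T)\leq C/T$.

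\emph{Step 2: the region where $Q$ is large.} Let $v=\cL((1-\eta)\nu_t)$, so that $|v|_t\leq C$ and $v(1)\leq C/T$. Consider
\[H(\theta)=\sum_j\theta^{a_j}\beta_jv(\hat q_j),\qquad\tfrac12\leq\theta\leq2 .\]
By (\ref{beta}), $|H''|\leq C\ell^2$. Splitting $H(1)=\int(1-\eta)pe^pd\mu$ according to whether $p\geq-\ell$, we get $H(1)\geq-C\ell/T$. With $v'$ from Lemma \ref{scale}, and recalling that $\hat q_1=1$,
\[H(\theta)=v'(p)+O(t^\epsilon\ell^2)\leq C\ell\,v'(1)+O(t^\epsilon\ell^2)\leq C\ell/T .\]
Taylor's formula at $\theta=1\pm T^{-1/2}$ now gives $|H'(1)|\leq C\ell^2T^{-1/2}=C/\ell$. Therefore
\begin{equation}\label{tail}
\int(1-\eta)\dot p\,d\nu_t=H'(1)\to0,\qquad\int\eta p\,d\nu_t=y_t(p)-H(1)=\kappa\ell+O(\log\ell).
\end{equation}

\emph{Step 3: integration by parts.} Absorb $e^{-W}$ into $\rho$, and take charts for the polynomials $q_j$, $j\in J$. We omit the composition with $\pi$ from the notation and put $d\nu^\pi=e^p\chi u^{b-1}du$, so that the images of the $\nu^\pi$ add up to $\nu_t$. On $I$ consider the vector field
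\[D=\sum_i\omega(u_i)\,u_i\frac{\partial}{\partial u_i},\qquad\omega(r)=\frac1\ell\log\Big(1+\frac1{\ell r}\Big).\]
For $0<r\leq1$ we have
\[0\leq r\omega(r)\leq\ell^{-2},\qquad|r\omega'(r)|\leq\ell^{-1},\qquad\ell\,\omega(r)=\log(1/r)+O(\log\ell).\]
Hence $DF=O(\ell^{-2})$ for any fixed $C^1$ function $F$, such as $\chi$ or $q_j$ with $j\notin J$. For $j\in J$, the function $q_j$ is a monomial $u^\alpha$ times a unit. So in the open cube
\[\frac{D\hat q_j}{\hat q_j}=\sum_i\alpha_i\omega(u_i)+O(\ell^{-2})=\frac{\log(1/|q_j|)+O(\log\ell)}{\ell}=a_j-\frac{\log|\hat q_j|+O(\log\ell)}{\ell}.\]
Where $Q\leq2T$, it follows that $D\hat q_j=a_j\hat q_j+O((1+Q)\ell^{-1}\log\ell)$. By (\ref{beta}), on the same set,
\[Dp=\dot p+O\big((1+Q)\,\ell^{-a_*}\log^2\ell\big).\]
Also $D\eta$ is bounded and vanishes unless $T\leq Q\leq2T$.

The integral of $\sum_i\partial_i\big(\omega(u_i)u_i\,\eta e^p\chi u^{b-1}\big)$ over $I$ is zero, because $r\omega(r)\to0$ as $r\to0$ and $\chi$ vanishes where $u_i=1$. Expanding it gives
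\[0=\int\Big[\eta\,Dp+D\eta+\eta\sum_i\big(b_i\omega(u_i)+u_i\omega'(u_i)\big)\Big]d\nu^\pi+\int_I\eta\,e^p(D\chi)\,u^{b-1}du .\]
The last integral is $O(\ell^{-2})$, since $\int_Ie^pu^{b-1}du\leq C$ by (\ref{charts}). Summing over the charts, we find
\begin{equation}\label{parts}
\int\eta\,\dot p\,d\nu_t=-\frac S\ell+o(1),\qquad S=\sum_\pi\int\eta\log(1/u^b)\,d\nu^\pi .
\end{equation}

\emph{Step 4: the value of $S$.} Let $u$ be a point of the open cube with $Q(u)\leq2T$. On the box $\prod_i[(1-\ell^{-8})u_i,u_i]$ each $\hat q_j$ varies by $O(\ell^{-8}T)$, so $p$ varies by $O(1)$. Integrating $e^pu^{b-1}$ over this box gives $e^{p(u)}u^b\ell^{-8n}\leq C$. Hence $S\geq\int\eta p\,d\nu_t-C\log\ell$.

For the reverse inequality, put $\psi=(1-1/\ell)\log(1/u^b)-p-n\log\ell$. Then
\[\int\eta\psi\,d\nu^\pi\leq\int e^\psi d\nu^\pi\leq C\ell^{-n}\int_I\prod_iu_i^{b_i/\ell-1}du\leq C,\]
so $(1-1/\ell)S\leq\int\eta p\,d\nu_t+C\log\ell$. By (\ref{tail}), $S=\kappa\ell+O(\log\ell)$. Now (\ref{tail}) and (\ref{parts}) give (\ref{goal}).
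\end{proof}

\section{Application to Moment Cones}

We first give two estimates that often determine $\lambda$.

\begin{lemma}\label{bounds}
Let $0\neq y\in\cR\cap\partial\cR$. If $q\in V$ is nonnegative on $\M$ and $y(q)=0$, then $\varphi\geq cq$ on $\M$. Also $\varphi\leq C\dist(\cdot,Z)$ on $\M$, and $\varphi\leq C\dist(\cdot,Z)^2$ if $\M=\s^n$.
\end{lemma}

\begin{proof}
We have $\|q\|_t=tz(q)$, so $q$ is a combination of the $q_j$ with $a_j=1$. This gives the first bound. The second holds because, for $j\in J$, $q_j$ vanishes on $Z$ and $1/a_j\geq1$.

Let $\M=\s^n$ and $x\in Z$, and take a finitely atomic representing measure with an atom at $x$. Split this atom into two halves and move them a distance $r$ in opposite directions along a geodesic. The moments change by $O(r^2)$. So for $t=Cr^2$ the new measure represents $y_t-tz'$ with $z'\in U$, and it can be completed to a representing measure of $y_t$ with $\int Wd\nu\leq C$. Lemma \ref{shape}(i) gives $q_j=O(r^{2a_j})$ at the two new atoms. Thus $q_j$ vanishes to second order on $Z$ whenever $a_j>1/2$, which proves the third bound.
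\end{proof}

It follows that $\lambda\leq n$ if $\M$ is a convex body, and that $\lambda\leq n/2$ if $\M=\s^n$. If the elements of $V$ have degree at most $2d$ on $\R^n$, or are forms of degree $2d$ on $\s^n$, then $\lambda\geq1/(2d)$. Indeed, a supporting hyperplane at $y$ provides some $q\neq0$ as in the lemma, and $|q|^{-s}$ is locally integrable for $s<1/(2d)$. To see this, dehomogenize locally if necessary, make $q$ monic in one variable, and apply H\"older's inequality to its linear factors.

The nonnegative elements annihilated by $y$ do not determine $\lambda$ in general. Let $\M$ be the convex hull of the unit discs centered at $(0,1)$ and $(-1,1)$, let $V$ consist of the affine functions, and let $y=\cL(0)$. The only such elements are the multiples of $x_2$, which has threshold $1$ at the origin. But $x_1\leq\sqrt{2x_2}$ on $\M$ and $y_t(x_1)=O(t)$, so $a(x_1)\geq1/2$. Two equal atoms at $(r,r^2)$ and $(-r,0)$ show that equality holds. Hence $\varphi=x_2+x_1^2$ and $\kappa(y)=3/2$.

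\subsection{Compact sets.}

Take $\M=\K$, $V=\R[x]_{2d}$ and $w=1$. Then $\cR=\cR_{2d}(\K)$, and $f$ is the function of \cite{BL}. Theorems \ref{main} and \ref{mult} become the following statement.

\begin{thm}\label{compact}
Let $\K$ be semi-algebraic and the closure of a nonempty bounded open set, and let $\mu$ have a positive $C^1$ density on $\K$. Let $y\neq0$ lie on the boundary of $\cR_{2d}(\K)$, and let $z$ lie in its interior. Then
\[f^*(y+tz)=\kappa(y)\log\frac1t+O\Big(\log\log\frac1t\Big),\qquad\frac{d}{dt}f^*(y+tz)\sim-\frac{\kappa(y)}t,\]
where $\kappa(y)\geq y_0/(2d)$ is the minimum (\ref{kappa}). The maximizer $p_t$ has norm of exact order $1/t$, and all cluster points of $e^{p_t}\mu$ attain that minimum. If $\K$ is convex, then $\kappa(y)\leq ny_0$.
\end{thm}

\begin{ex}[The error term is optimal]
Let $d=1$, let $\K=[0,1]^2\cup\{|x_1-2|\leq x_2\leq\frac12\}$, and let $\mu$ be Lebesgue measure. Let $y$ be represented by unit masses at $(0,0)$, $(1,0)$ and $(2,0)$. By Lagrange interpolation in $x_1$, we have $Z=\K\cap\{x_2=0\}$. By Lemma \ref{bounds}, $\varphi$ is comparable to $x_2$. So $\lambda=1$ on the segment and $\lambda(2,0)=2$. The polynomial $g=1+x_1(x_1-1)/2$ is at most $\lambda$ on $Z$, with equality at the three atoms. Hence $\kappa(y)=4$.

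Now take $p=\ell g+(2-g)\log\ell-x_2/t$. The integral of $e^p$ over the square is at most $\ell\int_0^1e^{-(\ell-\log\ell)r(1-r)/2}dr=O(1)$. On the triangle $p\leq2\ell-x_2/(2t)$, so the integral there is $O(1)$ too. Therefore
\[f^*(y_t)\geq y_t(p)-f(p)\geq4\ell+2\log\ell-C.\]
\end{ex}

\begin{ex}[Some tameness is needed]\label{wild}
Let $r_1=1/4$, $r_{k+1}=r_k^3$, and $\K=\{0\}\cup\bigcup_k[r_k,2r_k]$. This set is the closure of an open set. Let $\mu$ be Lebesgue measure and $y=\cL(0)$. If $t=Ar_k$ with $A$ a large constant, then $y_t=\cL(\mu_{[r_k,2r_k]})+tz'$ with $z'\in U$, so $f^*(y_t)\leq\ell+C$. If $t=r_k^2$, then $p=\frac32\ell-x/t$ has $f(p)\leq t^{-3/2}(2r_k^3+e^{-1/r_k})\leq C$, so $f^*(y_t)\geq\frac32\ell-C$. The limit (\ref{intro}) does not exist.
\end{ex}

\subsection{Unbounded sets.}

Let $\M\subseteq\s^n$ be the closure of $\{\pm(1,x)/|(1,x)|:x\in\K\}$. Let $V$ be the space of forms of degree $2d$ in $x_0,\ldots,x_n$, identified with $\R[x]_{2d}$ by setting $x_0=1$. The constant function on $\s^n$ then corresponds to $(1+|x|^2)^d$.

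Take $w=x_0^2$. Since $\K$ is closed, $\M^\circ$ consists exactly of the points $\pm(1,x)/|(1,x)|$ with $x\in\K$. Multiplying a representing measure on $\K$ by $(1+|x|^2)^d$ and moving it to the sphere gives a representing measure on $\M^\circ$, and this can be reversed. So $\cR=\cR_{2d}(\K)$. If we take $w=1$ instead, then $f$ is the function of \cite{BL} and $\cR$ is the closure of $\cR_{2d}(\K)$. We have obtained the following result.

\begin{thm}\label{unbounded}
Let $\K$ be semi-algebraic and the closure of an unbounded open set. Put $f(p)=\int_\M e^{p-1/x_0^2}d\sigma$, and let $z\in\inte\cR_{2d}(\K)$. Each $y\neq0$ falls under exactly one of the following cases as $t\downarrow0$.
\begin{enumerate}
\item $y$ is interior to $\cR_{2d}(\K)$, and $f^*(y+tz)$ stays bounded.
\item $y$ is a boundary point with a representing measure on $\K$, and $f^*(y+tz)\sim\kappa(y)\log(1/t)$, with $0<\kappa(y)<\infty$ given by (\ref{kappa}).
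\item $y$ is a boundary point with no representing measure on $\K$, and $ct^{-c}\leq f^*(y+tz)<\infty$.
\item $y$ is outside the closure of $\cR_{2d}(\K)$, and $f^*(y+tz)=\infty$.
\end{enumerate}
For $f(p)=\int_\M e^pd\sigma$, the error term of Theorem \ref{main} and all conclusions of Theorem \ref{mult} hold at every nonzero boundary point, with measures on $\M$ in (\ref{kappa}).
\end{thm}

\subsection{The case of $\R^n$.}

Here $\M=\s^n$. For either choice of $w$, every nonzero $y\in\cR\cap\partial\cR$ satisfies
\[\frac{y(1)}{2d}\leq\kappa(y)\leq\frac n2\,y(1),\]
where $y(1)$ is the mass on the sphere. Equality holds on the right for $y=\cL(\xi)$, by Lemma \ref{bounds} with $q(x)=|x|^{2d}-|x|^{2d-2}\langle x,\xi\rangle^2$.

More generally, let $w=1$. Suppose that $Z$ is a finite disjoint union of closed submanifolds, and that $y$ annihilates some $q\geq c\dist(\cdot,Z)^2$. Then $\lambda$ is half the local codimension of $Z$. For instance, if $d=1$ and the moment matrix has rank $k$, then $\kappa(y)=(n+1-k)\,y(1)/2$.

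\subsection{Entropic regularization.}

Return to the setting of Section \ref{prelim} with $w=1$, and write $V=V_0\oplus\R h_0$ with $1\in V_0$. Consider the generalized moment problem of minimizing $\int h_0\,d\nu$ when the restriction of $\cL(\nu)$ to $V_0$ is a given interior point of the moment cone of $V_0$. All optimal measures represent the same $y\in\partial\cR$. Let $\nu^\varepsilon$ minimize $\int h_0\,d\nu+\varepsilon\Ent(\nu)$ under the same constraints, and let $\Delta(\varepsilon)=\int h_0\,d\nu^\varepsilon-y(h_0)$.

Duality for $V_0$ and the reference measure $e^{-h_0/\varepsilon}\mu$ gives $\nu^\varepsilon=e^{h-h_0/\varepsilon}\mu$ with $h\in V_0$. Thus $\cL(\nu^\varepsilon)=y+\Delta(\varepsilon)\mathbf e$ is interior, where $\mathbf e$ vanishes on $V_0$ and $\mathbf e(h_0)=1$. For $0<s\leq\Delta(1)$, optimality gives $\Delta(\varepsilon)-\varepsilon\mu(\M)\leq s+\varepsilon f^*(y+s\mathbf e)$. Hence $\Delta(\varepsilon)\to0$ as $\varepsilon\downarrow0$.

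Put $z=\cL(\nu^1)$, and define $t$ by $t/(1+t)=\Delta(\varepsilon)/\Delta(1)$. Then $(1+t)\nu^\varepsilon=\nu_t$, so $\mathbf e(p_t)=-1/\varepsilon$. Evaluate the identity $(1+t)z=y_t+\Delta(1)\mathbf e$ at $p_t$, and use $y_t(p_t)=f^*(y_t)+y_t(1)=O(\ell)$. This gives $t\,z(p_t)=-\Delta(\varepsilon)/\varepsilon+O(t\ell)$. Theorem \ref{mult} therefore yields the following.

\begin{thm}
As $\varepsilon\downarrow0$ we have $\Delta(\varepsilon)\sim\kappa(y)\,\varepsilon$, and every cluster point of $\nu^\varepsilon$ minimizes $\int\lambda_y\,d\nu$ among the optimal measures. For probability measures, $\kappa(y)\leq n$ on a convex body and $\kappa(y)\leq n/2$ on $\s^n$, whatever the number and the degrees of the constraints.
\end{thm}

When $V_0$ consists of the constants, this is the classical low temperature behavior of Gibbs measures \cite{Wat}. For related rates in optimal transport, see \cite{CPT}.

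\section{Proofs of the Lemmas}\label{proofs}

We begin by deriving the charts (\ref{charts}). Let $P$ be the product of the given polynomials and of the nonzero polynomials in a description of $\M$. By Hironaka's theorem (see \cite{Ati} and \cite[Chapter 2]{Wat}), each point of $X$ has a neighborhood that is the image of a proper analytic map from a manifold, which is an isomorphism over $\{P\neq0\}$. Near each point of that manifold there are coordinates in which $P$ and the Jacobian are monomials times units. By unique factorization the same holds for the factors of $P$.

Each open coordinate orthant is therefore mapped into $\M$ or into its complement. Take a finite cover of the preimage of $\M$ by coordinate cubes, with a smooth partition of unity, and keep the orthants mapped into $\M$. Changing variables gives (\ref{charts}). The images of the closed orthants form a closed subset of full measure in $\M$, so they cover $\M$. Integrating over a small box around a preimage of $x$, we also get
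\begin{equation}\label{balls}
\sigma(B(x,r))\geq c\,r^C\qquad(x\in\M,\ 0<r\leq1).
\end{equation}

\begin{proof}[Proof of Lemma \ref{rough}]
By Richter's theorem we may assume $\nu=\sum m_i\delta_{x_i}$ with at most $N+1$ atoms. The total mass is at most $Cm_0$. Let $A_i=B(x_i,c_1tw(x_i))$. If $c_1$ is small enough in terms of $m_0$, then $W\leq2W(x_i)$ on $A_i$, and
\[\cL(\nu)+tz=\sum m_i\cL(\mu_{A_i})+tz'\qquad\mbox{with }z'\in U .\]
By (\ref{balls}), $\log(1/\mu(A_i))\leq C(\ell+W(x_i))\leq C\ell\,W(x_i)$. Since $f^*(tz')\leq C$, the lemma follows from (\ref{subadd}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{shape}]
(i) We may assume $\int Wd\nu<\infty$. This integral is bounded below, because $y(1)>0$. If $\theta=c/\int Wd\nu$ with $c$ small, then $\theta\nu+(1-\theta)(\nu_y+t\nu_z)$ is $t$-admissible. Thus $\int|h|\,d\nu\leq C\|h\|_t\int Wd\nu$ for all $h\in V$.

Let $\|\cdot\|'_t$ be defined from other choices $z'$ and $B_0'$. For small $c$ the point $z-cz'$ is interior. So a measure admissible for $\|\cdot\|'_{ct}$ can be completed to a representing measure of $y_t$ with $\int Wd\nu\leq C$. Hence $\|h\|'_{ct}\leq C\|h\|_t$, and by symmetry the exponents agree.

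(ii) We first prove that
\begin{equation}\label{diag}
\Big\|\sum_j\beta_jt^{-a_j}q_j\Big\|_t\geq c\sum_j|\beta_j|\qquad(\beta\in\R^N).
\end{equation}
The argument is the one behind the Rees correspondence between filtrations and dilation invariant lattices. The minimum of the left side over $\sum|\beta_j|=1$ is semi-algebraic in $t$. If (\ref{diag}) fails, there are therefore $\epsilon>0$ and a semi-algebraic curve $\beta(t)$ with $\sum|\beta_j(t)|=1$ such that $h(t)=\sum\beta_j(t)t^{-a_j}q_j$ satisfies $\|h(t)\|_t=O(t^\epsilon)$. Expand $h(t)=\sum_rt^rh_r$ as a Puiseux series.

Let $\Lambda$ be the vector space of convergent $V$-valued Puiseux series $k(t)$ with $\|k(t)\|_t=O(t^\epsilon)$. It is invariant under $k(t)\mapsto k(2t)$, because $\|\cdot\|_t\leq\|\cdot\|_{2t}$. It contains all series with exponents $r\geq\epsilon$, so it contains the finite sum $\sum_{r<\epsilon}t^rh_r$. The nonzero terms of this sum are eigenvectors of the dilation, with distinct eigenvalues $2^r$. Hence $t^rh_r\in\Lambda$ for every $r$, that is, $\|h_r\|_t=O(t^{\epsilon-r})$. So $h_r$ involves only those $q_j$ with $a_j\geq\epsilon-r$. It follows that $\beta_j(t)=O(t^\epsilon)$ for all $j$, a contradiction.

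Now consider the set of all $\cL(\gamma\nu)$, where $\nu$ is $t$-admissible and $\gamma$ is a real Borel function with $|\gamma|\leq1$. This set is convex, and its support function is $\|\cdot\|_t$. By (\ref{diag}) its closure contains $\{|v|_t\leq c\}$, so the set itself contains $\{|v|_t\leq c/2\}$. If $v=\cL(\gamma\nu)$, then $(1+\gamma)\nu$ represents $y_t+v$, and it gives $W$ an integral at most $4B_0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{volume}]
Take charts for the polynomial $\sum_{j\in J}q_j^{k/a_j}$, where $k>0$ is such that all $k/a_j$ are even integers. In each chart, $\varphi\circ\pi$ is comparable to $u^\alpha$ with rational $\alpha_i\geq0$.

(i) Lower semicontinuity is clear from the definition. By (\ref{charts}) and compactness of the fibers, $\varphi^{-s}$ is integrable near $x$ if and only if $\prod_iu_i^{b_i-1-s\alpha_i}$ is integrable near every preimage of $x$ in every chart. Thus
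\begin{equation}\label{lct}
\lambda(x)=\min\{b_i/\alpha_i:\ \pi(u^0)=x,\ u^0_i=0,\ \alpha_i>0\},
\end{equation}
where the minimum runs over charts, points $u^0\in I$ and indices $i$. This set is nonempty, since $\varphi(x)=0$.

(ii) Take $\pi$, $u^0$ and $i$ attaining (\ref{lct}), and let $\tau\leq r^{\alpha_i}$. Consider the box in $I$ given by $u_i\leq c\tau^{1/\alpha_i}$ and $|u_j-u^0_j|\leq cr$ for $j\neq i$. It is mapped into $B(x,r)\cap\{\varphi\leq\tau\}$, and the integral of $u^{b-1}$ over it is at least $c\,r^C\tau^{b_i/\alpha_i}$. As $W$ is bounded near $x$, the claim follows from (\ref{charts}).

(iii) Replacing $g$ by $\max(g,0)$, we may assume $g\geq0$. We claim that in each chart, for each $i$,
\begin{equation}\label{face}
u_i^{-\alpha_ig}\,e^{-W/n}\leq Cu_i^{-b_i}.
\end{equation}
This is trivial if $\alpha_i=0$, so let $\alpha_i>0$. If $w\circ\pi$ vanishes on the face $u_i=0$, then $W\geq c/u_i$ and (\ref{face}) follows. Otherwise a dense subset of that face is mapped into $Z$, and (\ref{lct}) gives $g\leq b_i/\alpha_i$ on the face. Then $\alpha_ig\leq b_i+Cu_i$ on $I$, and (\ref{face}) follows because $u_i^{-Cu_i}$ is bounded.

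On $\{\varphi\leq\tau\}$ we have $\tau^{-g}\leq\varphi^{-g}$, so (\ref{face}) gives $\tau^{-g}e^{-W}u^{b-1}\leq C/(u_1\cdots u_n)$. Let $G=1+\max g$. The region where all $u_i\geq\tau^G$ contributes $O(\log^n(1/\tau))$. The rest of $I$ has volume at most $n\tau^G$, and $\tau^{-g}\leq\tau^{-G}$, so it contributes $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{core}]
Let $\nu$ represent $y$. To show that $\int\varphi\,d\nu=0$, we may assume by Richter's theorem that $\nu$ is finitely atomic. Applying Lemma \ref{shape}(i) to $\nu+t\nu_z$ and letting $t\to0$, we get $\int|q_j|\,d\nu=0$ for $j\in J$, as required.

Let $E=\{v\in V^*:v(q_j)=0\mbox{ for }j\in J\}$, and let $F\subseteq E$ be the cone of functionals represented by measures concentrated on $Z$. If $v\in E$ is small, Lemma \ref{shape}(ii) and compactness show that $y+v$ and $y-v$ have representing measures. Their average represents $y$, so both are concentrated on $Z$. Thus $y$ is interior to $F$ in $E$. Taking for $v$ a small negative multiple of $\cL(x)$ shows that each $x\in Z$ is an atom of a finitely atomic representing measure.

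The function $k(v)=\inf\{\int\lambda_y\,d\nu:\nu\mbox{ concentrated on }Z,\ \cL(\nu)=v\}$ is finite, convex and positively homogeneous on $F$. It has a subgradient at the interior point $y$. So there is $g\in V$ with $v(g)\leq k(v)$ on $F$ and $y(g)=k(y)=\kappa(y)$. For $x\in Z$ we obtain $g(x)\leq k(\cL(x))\leq\lambda(x)$.
\end{proof}

\end{document}
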